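# A Direct Privacy Proof for the Gaussian Mechanism with Correlated Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lebeda (SOSA 2025) showed that sharing one Gaussian sample among $d$ counting queries lowers the noise scale from $\sqrt d$ to $(\sqrt d+1)/2$ under the add/remove neighboring relation, and also yields an estimate of the dataset size. His proof passes through a second mechanism that answers transformed queries. We give a direct proof. Adding a data point has the same effect on the output as moving each of the $d+1$ noise samples by at most $1/2$, and the variances are just large enough to hide such a move. The proof starts from the definition of Gaussian differential privacy and imports no privacy result.

## 1 Introduction

A standard way to answer $d$ counting queries under differential privacy is to perturb each count with its own Gaussian sample. One individual can change every count by $1$, so $\mu$-Gaussian differential privacy ($\mu$-GDP) calls for standard deviation $\sqrt d/\mu$. When neighboring datasets differ by adding or removing a data point, however, the counts all move in the same direction. Lebeda [Leb25] used this to save almost a factor of two.

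**Theorem 3.1 (informal; [Leb25]).** *Add one shared sample of variance $(\sqrt d+1)/(4\mu^2)$ to all $d$ counts, and a separate sample of variance $(d+\sqrt d)/(4\mu^2)$ to each. The result is $\mu$-GDP under add/remove, even when released along with the dataset size plus twice the shared sample.*

The original proof maps the data into $\mathbb R^{d+1}$, with an extra coordinate of weight $d^{1/4}$. It bounds the sensitivity of the new sum and applies the standard Gaussian mechanism there. It then constructs a bijection between the outputs of the two mechanisms and checks that their distributions correspond.

We leave the data and the output as they are and ask how the noise must change to imitate one more data point $x$. There is only one answer. The size must grow by $1$, so the shared sample moves by $1/2$. The $j$-th count must grow by $x_j$, so its own sample moves by $x_j-1/2$. No sample moves by more than $1/2$, and privacy reduces to the identity
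$$
\frac1{\sqrt d+1}+\frac d{d+\sqrt d}=1 .
$$
No transformed queries, second mechanism or reconstruction map are needed.

The mechanism and the theorem are Lebeda's, and shifting the noise is a known proof technique called randomness alignment [ZK17]. Our contribution is the shorter proof obtained by applying that technique here. The complete argument consists of Lemma 2.1, Lemma 3.1 and the substitution in Theorem 3.1. Sections 3.1 and 4 give further consequences, on which the theorem does not depend. Section 5 compares the argument with earlier ones, and Section 6 concludes.

## 2 Preliminaries

*Setup.* Fix $d\ge1$ and $\mu>0$. A dataset $X$ is a finite sequence of points in $[0,1]^d$, with size $|X|$ and sum $f(X)$. We write $\mathbf 1$ for the all-ones vector in $\mathbb R^d$.

**Definition 2.1 (Neighboring datasets).** Two datasets are neighbors under *add/remove* if one arises from the other by inserting a single point. They are neighbors under *replacement* if one arises from the other by changing a single point.

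*Differential privacy.* A test of $P$ against $Q$ is a measurable function $\phi$ with values in $[0,1]$. Its type I and type II errors are $\mathbb E_P\,\phi$ and $1-\mathbb E_Q\,\phi$. The trade-off function $T(P,Q)(\alpha)$ is the infimum of the type II error over tests with type I error at most $\alpha$.

**Definition 2.2 (Gaussian differential privacy [DRS22]).** Let $G_\mu=T(\mathcal N(0,1),\mathcal N(\mu,1))$. A mechanism $\mathcal M$ is $\mu$-GDP if $T(\mathcal M(X),\mathcal M(X'))\ge G_\mu$ for every ordered pair of neighbors $X,X'$.

Our only tool is the standard fact that a short shift of Gaussian noise is hard to detect. We include its proof.

**Lemma 2.1.** *Let $\xi$ have independent coordinates $\xi_i\sim\mathcal N(0,\sigma_i^2)$ with $\sigma_i>0$. Let $s$ be a fixed vector whose* cost *$\sum_i s_i^2/\sigma_i^2$ is at most $\mu^2$. Then $T(F(\xi),F(\xi+s))\ge G_\mu$ for every measurable map $F$.*

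*Proof.* Let $D$ be the covariance matrix of $\xi$. By Cauchy–Schwarz, $\langle a,s\rangle^2\le\mu^2\sum_i a_i^2\sigma_i^2$ for all $a$. Hence $D-ss^\top/\mu^2$ is positive semidefinite, and we may sample $R\sim\mathcal N(0,D-ss^\top/\mu^2)$.

For an independent scalar $g$, the vector $R+gs/\mu$ is distributed as $\xi$ if $g\sim\mathcal N(0,1)$, and as $\xi+s$ if $g\sim\mathcal N(\mu,1)$. So every test $\phi$ of $F(\xi)$ against $F(\xi+s)$ gives a test $g\mapsto\mathbb E_R\,\phi(F(R+gs/\mu))$ of $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$ with the same two errors. ∎

**Remark.** The proof obtains both distributions from $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$ by one randomized map. The guarantees of that one-dimensional pair under approximate, Rényi and zero-concentrated differential privacy therefore carry over as well.

## 3 Algorithm

We state Lebeda's mechanism with its two variances left as parameters.

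> **Algorithm 1: Gaussian mechanism with a shared sample [Leb25]**
>
> **Input:** A dataset $X$ and parameters $\sigma,\tau>0$.
>
> 1. Draw $\eta\sim\mathcal N(0,\sigma^2)$ and $Z\sim\mathcal N(0,\tau^2I_d)$ independently.
> 2. Return $M_X(\eta,Z):=\big(f(X)+\eta\mathbf 1+Z,\ \ |X|+2\eta\big)$.

The error on query $j$ is $\eta+Z_j\sim\mathcal N(0,\sigma^2+\tau^2)$. For privacy, we move the extra data point into the noise.

**Lemma 3.1.** *If $1/\sigma^2+d/\tau^2\le4\mu^2$, then Algorithm 1 is $\mu$-GDP under add/remove.*

*Proof.* Let $X'$ arise from $X$ by adding (upper signs) or removing (lower signs) a point $x\in[0,1]^d$. Then $f(X')=f(X)\pm x$ and $|X'|=|X|\pm1$, so for all $\eta$ and $Z$,
$$
M_{X'}(\eta,Z)=M_X\Big(\eta\pm\tfrac12,\ \ Z\pm\big(x-\tfrac12\mathbf 1\big)\Big). \tag{1}
$$
Each of the $d+1$ samples moves by at most $1/2$, so the shift costs at most $\frac14(1/\sigma^2+d/\tau^2)\le\mu^2$. Apply Lemma 2.1 with $F=M_X$. ∎

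The main theorem follows by substituting Lebeda's variances.

**Theorem 3.1 ([Leb25, Theorem 3.1]).** *Let $\eta\sim\mathcal N\big(0,\frac{\sqrt d+1}{4\mu^2}\big)$ and $Z\sim\mathcal N\big(0,\frac{d+\sqrt d}{4\mu^2}I_d\big)$ be independent. For datasets with points in $[0,1]^d$, the joint release of $f(X)+\eta\mathbf 1+Z$ and $|X|+2\eta$ is $\mu$-GDP under add/remove. Every query has a centered Gaussian error with standard deviation $(\sqrt d+1)/(2\mu)$.*

*Proof.* This is Algorithm 1 with
$$
\frac1{\sigma^2}+\frac d{\tau^2}=4\mu^2\left(\frac1{\sqrt d+1}+\frac{\sqrt d}{\sqrt d+1}\right)=4\mu^2,
\qquad
\sigma^2+\tau^2=\frac{(\sqrt d+1)^2}{4\mu^2}.
$$
The first equation gives privacy by Lemma 3.1, and the second gives the error. ∎

### 3.1 The choice of variances

The argument loses nothing, because its one inequality is also necessary. Tightness at the parameters of Theorem 3.1 is noted in [Leb25, Section 5].

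**Lemma 3.2.** *If Algorithm 1 is $\mu$-GDP under add/remove, then $1/\sigma^2+d/\tau^2\le4\mu^2$.*

*Proof.* Let $\kappa=\frac12(1/\sigma^2+d/\tau^2)^{1/2}$, let $X$ be empty, and let $X'=(\mathbf 1)$. From an output $(y,t)$, compute
$$
S=\frac{t/2}{2\sigma^2}+\sum_{j=1}^d\frac{y_j-t/2}{2\tau^2}.
$$
Then $S\sim\mathcal N(0,\kappa^2)$ on input $X$, and $S\sim\mathcal N(\kappa^2,\kappa^2)$ on input $X'$. Rejecting when $S>0$ has type I error $1/2$ and type II error $\Phi(-\kappa)$, where $\Phi$ is the standard normal distribution function. The Neyman–Pearson lemma gives $G_\mu(1/2)=\Phi(-\mu)$, so $\kappa\le\mu$. ∎

The constants in Theorem 3.1 can now be derived. By Cauchy–Schwarz, every $\mu$-GDP choice of parameters satisfies
$$
4\mu^2(\sigma^2+\tau^2)\ \ge\ \Big(\frac1{\sigma^2}+\frac d{\tau^2}\Big)(\sigma^2+\tau^2)\ \ge\ (1+\sqrt d)^2 .
$$
Equality holds throughout exactly when $1/\sigma^2+d/\tau^2=4\mu^2$ and $\tau^2=\sqrt d\,\sigma^2$, which are the variances of the theorem. The rest of the curve $1/\sigma^2+d/\tau^2=4\mu^2$ is the trade-off between size error and query error in [Leb25, Section 3.1], where the parameter $C$ equals $\tau/\sigma$.

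## 4 Other settings

The same identity covers the grouped queries of [Leb25, Section 4]. There a data point is a matrix in $[0,1]^{m\times d}$ with at most one non-zero row. For each row index $r$, the mechanism runs Algorithm 1 with fresh noise on the non-zero $r$-th rows of the data points.

**Lemma 4.1.** *The grouped mechanism is $\mu$-GDP under add/remove with the variances of Theorem 3.1. It is $\mu$-GDP under replacement if $\tau^2=d/\mu^2$ and $\sigma^2\ge1/\mu^2$.*

*Proof.* By (1), adding a point $x$ amounts to a shift $s(x)$ of the samples belonging to its non-zero row, where $s(0)=0$. The cost of $\pm s(x)$ is at most $\kappa^2=\frac14(1/\sigma^2+d/\tau^2)$, so Lemma 2.1 gives the first claim.

Replacing $x$ by $x'$ amounts to the shift $s(x')-s(x)$. If both points have their non-zero entries in the same row, the shared sample does not move and $d$ other samples move by at most $1$. This costs at most $d/\tau^2=\mu^2$. Otherwise $s(x)$ and $s(x')$ have disjoint supports, and the cost is at most $2\kappa^2\le\mu^2$. Lemma 2.1 applies in both cases. ∎

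The pseudo-code in [Leb25] uses $\sigma^2=4/\mu^2$ under replacement, although the proof there also supports $1/\mu^2$.

Since the shift may be chosen separately for each pair of neighbors, the queries need not be sums, and no quantity has to play the role of the dataset size.

**Lemma 4.2.** *Fix any neighboring relation and any $\mathbb R^d$-valued query $q$. Suppose that, for each pair of neighbors, all entries of $q(X')-q(X)$ lie in one subinterval of $[-1,1]$ of length $1$. Then $q(X)+\eta\mathbf 1+Z$ is $\mu$-GDP for $\eta$ and $Z$ as in Theorem 3.1.*

*Proof.* Let $c$ be the midpoint of the subinterval. Passing from $X$ to $X'$ amounts to moving $\eta$ by $c$ and $Z$ by $q(X')-q(X)-c\mathbf 1$. Every sample moves by at most $1/2$, so the cost is at most $\mu^2$ and Lemma 2.1 applies. ∎

## 5 Related work

The closest work is [Leb25] itself. Centering the cube at $\frac12\mathbf 1$ is Lebeda's idea. After rescaling, our bound on the cost is the sensitivity bound of his Lemma 3.2, and Lemma 3.2 above shows that this inequality is equivalent to the privacy claim. The simplification lies in how the inequality is reached and used. Identity (1) replaces the lifted dataset, the auxiliary mechanism and the equivalence argument of his Lemmas 3.2–3.4. Lemma 2.1 takes the place of the two results he imports, the multivariate Gaussian mechanism and post-processing.

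Lebeda, Nikolov and Tang [LNT25] generalize the mechanism to marginal and product queries. They add noise to Fourier coefficients of the data and recover the answers by the inverse transform. For binary one-way marginals this gives another proof, which again uses transformed queries, a reconstruction map and a computation of the reconstructed noise. Lebeda and Retschmeier [LR25] adapt the shared sample to sparse histograms. Joseph and Yu [JY24] find optimal elliptical Gaussian noise for counts when each data point has at most $d/2$ non-zero entries.

One can also use the general privacy criterion for correlated Gaussian noise [XDW+21, NT24]. This requires bounding $v^\top\Sigma^{-1}v$, where $\Sigma$ is the dense covariance matrix of the output and $v$ ranges over differences between neighbors. Lemma 2.1 is the diagonal case of that criterion combined with post-processing, and we claim no novelty for it. Applying it to the independent samples avoids forming or inverting $\Sigma$.

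Randomness alignment underlies the LightDP system of Zhang and Kifer [ZK17]; see [DWZK19] for an exposition. Shifting one shared sample to account for a change in many queries is familiar from the analysis of the sparse vector technique [DR14]. A shared sample plays a similar role in the private Misra–Gries sketch of Lebeda and Tětek [LT23].

## 6 Conclusion and future work

Lebeda's mechanism is private because a data point can be imitated by moving every noise sample by at most $1/2$. This observation proves the full theorem, determines its constants and covers grouped queries. For overlapping groups of queries, a direction raised in [Leb25], a data point can be imitated by many different shifts when only the counts are released. Finding the cheapest ones may give simple mechanisms in that setting.
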